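\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\R}{\mathbb R}
\renewcommand{\O}{\mathcal O}
\renewcommand{\S}{\mathcal S}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\tg}{\mathsf t}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\blacksquare$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}}

\title{Shortest Melting Times in Heat Conduction:\\ Asymptotically Optimal Design of Highly Conductive Inserts}
\author{Claude}
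\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a phase change material, heated through a part of the wall of its container, can be melted with the help of an insert of conductivity $\kappa$, volume at most $m$ and arbitrary shape. The model is the Stefan problem with a contact resistance $R\ge0$ between the two materials. We determine the shortest melting time to leading order when $\kappa m\to\infty$ and the total heat capacity of the insert tends to zero. It equals a constant $\tau_*$, read from the enthalpy law, divided by $\kappa$ times an optimal weighted eigenvalue. When $m\to0$ this becomes $\tau_*(\kappa m)^{-1}\int d^2$, where $d$ is the distance to the heated wall. In the same regime we characterize all the limit states that can be reached at a given time by a choice of shape. For an insert without heat capacity and $R>0$ we give two-sided bounds for every $\kappa$. For such an insert, in a cylinder heated through its base and for large $\kappa$, the optimum with any $R>0$ is strictly better than the optimum with perfect contact. The method also gives, as $\kappa m\to\infty$, the lowest peak temperature in Bejan's cooling problem with a fixed container and sink.
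\end{abstract}

\section{Introduction}

Latent heat stores hold much energy in a small volume, but the phase change materials (PCMs) that fill them are poor conductors. They are therefore equipped with capsules, fibres or fins made of a much better conductor. The basic design question is how to shape and place a given amount of this conductor so that the PCM melts as early as possible.

\medskip
This question motivates the work of Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim \cite{ADEJM}. They consider the linear heat equation with a contact resistance at the interface, compute the shape derivative of a quadratic substitute for the charging time, and use it to move a disc in a square. They leave aside global optimality and the change of phase. They also mention the first eigenvalue as another criterion, and observe that its meaning is unclear once melting makes the equation nonlinear \cite[Remark 2.1]{ADEJM}.

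\medskip
Several approaches to such problems are available. The homogenization method \cite{MT,Allaire} relaxes two-phase design problems with perfect contact, including eigenvalue problems \cite{CL} and problems for the linear heat equation \cite{MPP,AMP}. For the stationary compliance and a vanishing amount of conductor, the optimum is given by a Monge transport problem \cite{BB}. With imperfect contact, there are bounds on effective conductivities \cite{LV} and existence results in compact classes of shapes \cite{CR}. Latent heat stores have been optimized numerically, for instance in \cite{Pizz}. Closest to our question is the problem of Bejan, who proposed tree-shaped inserts to lower a peak temperature \cite{Bejan} or a discharge time \cite{DB}; a discrete relative is studied in \cite{EJ}. Yan, Wang and Sigmund \cite{YWS} showed numerically that needles do better than trees. To our knowledge, the optimal value over all shapes was not known, even asymptotically, for the melting time or for the peak temperature.

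\medskip
In this article we compute these values when the insert dominates the conduction and stores a negligible amount of heat. The result holds in any piecewise smooth container, for a general enthalpy law and for any contact resistance. It shows that a first eigenvalue does govern the nonlinear problem, once the shape is optimized. We also describe all the limit states that can be produced by a choice of shape: they correspond to the weights in a Hardy inequality.

The lower bounds come from an entropy inequality, obtained with the test function $z^2/v$ that is classical in the work of Picone and of Donsker and Varadhan \cite{DV}. The main work is to prove that this inequality is the only obstruction. We cut the conductor along gradient lines into mutually insulated wires, each of which feeds one small piece of PCM, and we tune the wires so that all pieces melt together. The stationary linear form of the entropy inequality is the bound $\lambda_1\|w\|_\infty\ge1$ for the torsion function $w$. That bound was shown to be sharp in \cite{vdB,HLP} by drilling many Dirichlet holes. Here the container and the heated wall are fixed, and only the insert varies.

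\medskip
Section \ref{Sec2} contains the model, the results and their proofs. In Section \ref{Sec3} we apply them to the configuration and to the functional of \cite{ADEJM}, and to Bejan's problem.

\section{Mathematical setting and results}\label{Sec2}

We first describe the design problem and state the main results. We then treat two geometries in which the answer is explicit, and finally prove the main results.

\subsection{Statement of the problem}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected Lipschitz domain. The heated wall $\Gamma_0$ is a nonempty relatively open part of $\partial\Omega$, and $\Gamma_n=\partial\Omega\setminus\Gamma_0$. We assume that $\partial\Omega$ is smooth outside a closed set $Z$, which has finite $\mathcal H^{N-2}$ measure and contains the relative boundary of $\Gamma_0$. We denote by $d(x)$ the infimum of the lengths of the paths in $\Omega$ from $x$ to $\Gamma_0$. For $0<m<|\Omega|$, the admissible inserts are
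$$
\U_m=\{\O\Subset\Omega \text{ smooth and open},\ |\O|\le m\}.
$$
The insert has conductivity $\kappa>1$ and heat capacity $\gamma\ge0$ per unit volume. The PCM fills $\S=\Omega\setminus\overline\O$ and has conductivity one in both of its phases.

The temperature $u$ vanishes initially and equals $U_M>0$ on $\Gamma_0$. We work with $v=U_M-u$, and with the heat $e$ per unit volume that remains to be supplied to reach $U_M$. In the PCM they are related by $v=\beta(e)$, where
$$
\beta:[0,e_0]\to[0,U_M]\ \text{ is Lipschitz and nondecreasing},\quad \beta(0)=0,\quad \beta>0 \text{ on }(0,e_0],\quad \beta(e_0)=U_M .
$$
With $n$ the outer normal to $\S$ and $R\ge0$ the contact resistance, the system is
\begin{equation}\label{Eq}
\left\{\begin{array}{ll}
\partial_te-\Delta v=0,\quad v=\beta(e), & \text{in }(0,\infty)\times\S,\\[1mm]
\partial_te-\kappa\Delta v=0,\quad e=\gamma v, & \text{in }(0,\infty)\times\O,\\[1mm]
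\partial_nv_\S=\kappa\partial_nv_\O,\quad R\,\partial_nv_\S=v_\O-v_\S,& \text{on }(0,\infty)\times\partial\O,\\[1mm]
\partial_nv=0,&\text{on }(0,\infty)\times\Gamma_n,\\[1mm]
v=0,&\text{on }(0,\infty)\times\Gamma_0,\\[1mm]
e(0)=e_0\chi_\S+\gamma U_M\chi_\O,&\text{in }\Omega .
\end{array}\right.
\end{equation}
The model of \cite{ADEJM} is the case $\beta(e)=e$, $\gamma=1$.

Let $H^1_\O$ be the space of functions in $H^1(\S)\times H^1(\O)$ that vanish on $\Gamma_0$, and set
$$
\E_\O(z)=\int_{\S\cup\O}a_\O|\nabla z|^2\,dx+\frac1R\int_{\partial\O}[z]^2\,d\sigma,\qquad a_\O=\chi_\S+\kappa\chi_\O .
$$
If $R=0$, the jump $[z]$ is required to vanish and the last term is dropped. With Duvaut's variable $W(t)=\int_0^tv$, see \cite{Duvaut}, the weak form of \eqref{Eq} is
\begin{equation}\label{Weak}
\E_\O(W(t),z)=\int_\Omega(e(0)-e(t))\,z\,dx\qquad\forall z\in H^1_\O .
\end{equation}

Well-posedness is classical. Extend $\beta$ to $\R$ with slope one, and let $\mathcal L$ be the operator of $\E_\O$. Then \eqref{Eq} is the gradient flow of a convex functional in the dual of $H^1_\O$. By \cite{Brezis73} it has a unique solution, which is the locally uniform limit in that space, as $h\to0$, of the implicit scheme
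\begin{equation}\label{Euler}
e^k+h\mathcal Lv^k=e^{k-1},\qquad v^k=\beta(e^k)\text{ in }\S,\qquad e^k=\gamma v^k\text{ in }\O,\qquad e^0=e(0).
\end{equation}
The scheme preserves order: for $v$ one tests with the positive part of a difference, and for $e$ one also uses that $\Delta(v-\tilde v)=0$ a.e.\ on $\{v=\tilde v\}$. Hence $0\le v^k\le U_M$ and $0\le e^k\le e^{k-1}$. In particular $e(t)$ is bounded, weakly continuous and nonincreasing in time.

\medskip
We fix a level $e_*\in(0,e_0)$ such that $\beta(e)<\beta(e_*)$ for $e<e_*$. The melting time and its optimal value are
\begin{equation}\label{Pb}
T(\O)=\inf\{t>0:\ e(t)\le e_*\text{ a.e.\ in }\S\},\qquad T^*=\inf_{\O\in\U_m}T(\O).
\end{equation}
The enthalpy law will enter only through
$$
\tau(e)=\int_e^{e_0}\frac{ds}{\beta(s)},\qquad \tau_*=\tau(e_*).
$$
The function $\tau$ is a convex decreasing bijection from $[0,e_0]$ onto $[0,\infty]$.

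\begin{remark}
Consider the Stefan problem with unit heat capacities, latent heat $\Lambda>0$ and melting temperature $U_f\in[0,U_M)$. For $e_*=U_M-U_f$, the time $T(\O)$ is the time at which the last solid disappears, and
$\tau_*=\log\frac{U_M}{U_M-U_f}+\frac{\Lambda}{U_M-U_f}$. \fin
\end{remark}

\subsection{Computation of the optimal melting time: main results}

Let $\mathrm{Lip}_0$ be the set of Lipschitz functions on $\overline\Omega$ that vanish on $\Gamma_0$. For $0<m<|\Omega|$ we define
\begin{equation}\label{lambda}
\lambda(m)=\sup\left\{\inf_{z\in \mathrm{Lip}_0}\frac{\int_\Omega\theta|\nabla z|^2}{\int_\Omega(1-\theta)z^2}\ :\ 0\le\theta\le1,\ \int_\Omega\theta\le m\right\}.
\end{equation}
This number is positive, and it is finite by \eqref{sine} below. The asymptotic statements concern sequences of parameters such that
\begin{equation}\label{Regime}
K_n:=\kappa_nm_n\to\infty,\qquad m_n\to m\in[0,|\Omega|),\qquad \gamma_nm_n\to0,\qquad R_n\ge0\text{ arbitrary}.
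\end{equation}
This covers a fixed heat capacity with a small volume, and a fixed volume with a small heat capacity.

\begin{theorem}\label{ThmMain}
\begin{itemize}
\item[(i)] For all $\kappa>1$, $R\ge0$, $\gamma\ge0$ and $0<m<|\Omega|$,
$$
T^*\ge\frac{\tau_*}{(\kappa-1)\,\lambda(m_\kappa)},\qquad\text{where } m_\kappa=m+\frac{|\Omega|-m}{\kappa}.
$$
\item[(ii)] If moreover $R>0$ and $\gamma=0$, then $\displaystyle T^*\le\frac{\tau_*}{\kappa\,\lambda(m)}$.
\item[(iii)] Along any sequence satisfying \eqref{Regime},
$$
\lim_{n\to\infty}\kappa_nm_nT_n^*=
\begin{cases}\tau_*\,m/\lambda(m)&\text{if }m>0,\\[1mm] \tau_*\int_\Omega d^2\,dx&\text{if }m=0.\end{cases}
$$
\end{itemize}
\end{theorem}

The second result describes everything that a choice of shape can achieve at a given time. Assume \eqref{Regime}. A pair of measurable functions $\theta:\Omega\to[0,1]$, $e:\Omega\to[0,e_0]$ is called \emph{reachable at time $t>0$} if there are $\O_n\in\U_{m_n}$ such that, weakly-$*$ in $L^\infty(\Omega)$,
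$$
\chi_{\O_n}\rightharpoonup\theta,\qquad \chi_{\S_n}\,e_n(t/K_n)\rightharpoonup(1-\theta)e .
$$

\begin{theorem}\label{ThmReach}
Assume \eqref{Regime}. If $m=0$, then $(\theta,e)$ is reachable at time $t$ if and only if $\theta=0$ and
\begin{equation}\label{Reach0}
\int_\Omega\tau(e)\,d^2\,dx\le t .
\end{equation}
If $m>0$, then $(\theta,e)$ is reachable at time $t$ if and only if $\int_\Omega\theta\le m$ and, with the convention $0\cdot\infty=0$,
\begin{equation}\label{Reach1}
\int_\Omega(1-\theta)\,\tau(e)\,z^2\,dx\le\frac tm\int_\Omega\theta|\nabla z|^2\,dx\qquad\forall z\in \mathrm{Lip}_0 .
\end{equation}
\end{theorem}

The lower bounds and the necessary conditions all follow from one inequality.

\begin{proposition}\label{PropEnt}
For all values of the parameters, every $\O\in\U_m$, every $t>0$ and every bounded $z\in H^1_\O$,
\begin{equation}\label{Ent}
\int_\S\tau(e(t))\,z^2\,dx+\frac1{tU_M^2}\int_{\S\cup\O}a_\O\,|W(t)\nabla z-z\nabla W(t)|^2\,dx\le t\,\E_\O(z).
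\end{equation}
In particular
\begin{equation}\label{Speed}
\tau_*\int_\S z^2\,dx\le T(\O)\,\E_\O(z).
\end{equation}
\end{proposition}

These three statements are proved in Section \ref{SecProof}.

\begin{remark}
We do not claim that the infimum in \eqref{Pb} is attained, and we impose no bound on the area of $\partial\O$. When both $m$ and $\gamma>0$ are fixed, we prove only the lower bound (i). \fin
\end{remark}

\subsection{The optimal melting time when $\Omega$ is a cylinder or is convex}

For $0<m<|\Omega|$, let $\omega=\omega(m)>0$ be the unique number such that
\begin{equation}\label{omega}
\int_\Omega\phi_\omega^2\,dx=m,\qquad\text{where }\phi_\omega=\sin\big(\min(\omega d,\pi/2)\big).
\end{equation}
Since $|\nabla\phi_\omega|^2=\omega^2(1-\phi_\omega^2)$ a.e., every $\theta$ admissible in \eqref{lambda} satisfies
\begin{equation}\label{sine}
\int_\Omega\theta|\nabla\phi_\omega|^2-\omega^2\int_\Omega(1-\theta)\phi_\omega^2=\omega^2\Big(\int_\Omega\theta-m\Big)\le0 .
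\end{equation}
Thus $\lambda(m)\le\omega(m)^2$ in every container.

\begin{theorem}\label{ThmExpl}
\begin{itemize}
\item[(i)] If $\Omega=\Omega'\times(0,H)$ and $\Gamma_0=\Omega'\times\{0\}$, or if $\Omega$ is convex and $\Gamma_0=\partial\Omega$, then $\lambda(m)=\omega(m)^2$.
\item[(ii)] In the case of the cylinder, fix $m$ and let $\gamma=0$. There is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $R>0$,
$$
T^*\big|_{R}\le\frac{\tau_*}{\kappa\,\omega(m)^2}<T^*\big|_{R=0}.
$$
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} (i) Up to a null set, $\Omega$ is the disjoint union of normal segments issued from $\Gamma_0\setminus Z$. On each of them $d$ is the arc length $s$, and the Jacobian $j(s)$ of the normal coordinates is nonincreasing. Let $L$ be the minimum of $\pi/(2\omega)$ and the length of the segment. Set $\theta=1$ for $s>L$, and
\begin{equation}\label{thetaopt}
\theta(s)=\frac{\omega}{j(s)\cos^2\omega s}\int_s^Lj(s')\sin\omega s'\cos\omega s'\,ds'\quad\text{ for }s<L .
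\end{equation}
The monotonicity of $j$ gives $0\le\theta\le1/2$ on $(0,L)$. Moreover $-(j\theta\phi_\omega')'=\omega^2j(1-\theta)\phi_\omega$ there, and $j\theta\phi_\omega'$ vanishes at $L$. For $z\in \mathrm{Lip}_0$ it follows that
$$
\omega^2\int_0^Lj(1-\theta)z^2=\int_0^Lj\theta\,\phi_\omega'\Big(\frac{z^2}{\phi_\omega}\Big)'\le\int_0^Lj\theta\,|z'|^2,
$$
with equality for $z=\phi_\omega$. We integrate over the segments. The case of equality and the identity in \eqref{sine} give $\int\theta=m$, and the inequality gives $\lambda(m)\ge\omega^2$.

\smallskip
(ii) The first inequality is Theorem \ref{ThmMain}(ii). If the second fails for some $\kappa_n\to\infty$, there are $\O_n\in\U_m$ such that, for $R=0$,
$$
T(\O_n)\le t_n:=\tau_*/(\kappa_n\omega^2)+\kappa_n^{-2}.
$$
We may assume that $\chi_{\O_n}\rightharpoonup\theta$. By \eqref{Speed}, the form $\int\theta|\nabla z|^2-\omega^2\int(1-\theta)z^2$ is nonnegative on $\mathrm{Lip}_0$. By \eqref{sine} it vanishes at $\phi=\phi_\omega$. Its Euler--Lagrange equation says that $\theta\phi'(s)=\omega^2\int_s^H(1-\theta)\phi$ on almost every vertical segment. Hence $\theta$ is given by \eqref{thetaopt} with $j=1$. In particular, near $\Gamma_0$, it lies between a positive constant and $1/2$.

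By \eqref{sine}, $\E_{\O_n}(\phi)\le\kappa_n\omega^2\int_{\S_n}\phi^2+C$. Put $\bar v_n=W_n(t_n)/t_n\in[0,U_M]$. Then \eqref{Ent} and \eqref{Weak} give
$$
\int_{\S_n}\big(\tau(e_n(t_n))-\tau_*\big)\phi^2\le\frac C{\kappa_n},\qquad
\int_\Omega a_{\O_n}|\bar v_n\nabla\phi-\phi\nabla\bar v_n|^2\le C,\qquad \int_{\O_n}|\nabla\bar v_n|^2\le C .
$$
Since $R=0$, the second estimate bounds $\bar v_n$ in $H^1_{loc}(\Omega)$, so a subsequence converges in $L^2(\Omega)$ to some $\bar v$. The integrand in the first estimate is nonnegative, and $\bar v_n\ge\beta(e_n(t_n))$ in $\S_n$. Therefore $\bar v\ge\beta(e_*)>0$ a.e.\ on $\{\theta<1\}$. On the other hand, the last two estimates give
$$
\int_{\{d>\delta\}}\theta\,\bar v^2\,\frac{|\nabla\phi|^2}{\phi^2}\le C
$$
with $C$ independent of $\delta>0$. This is impossible, because $|\nabla\phi|/\phi\sim1/d$ near $\Gamma_0$. \fin

\subsection{Proof of Proposition \ref{PropEnt} and of Theorems \ref{ThmMain} and \ref{ThmReach}}\label{SecProof}

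Step 1 gives the lower bounds. Steps 2 to 4 reduce the upper bounds to a property of a linear stationary problem. In Steps 5 and 6 we build an idealized medium with this property, and in Step 7 we approximate it by admissible sets.

\bigskip\noindent{\bf Step 1: The entropy inequality and the lower bounds.}

\medskip
Let $\delta>0$ and $y=v^k+\delta$. We test \eqref{Euler} with $z^2/y\in H^1_\O$ and use
\begin{equation}\label{Picone}
\nabla y\cdot\nabla\frac{z^2}y=|\nabla z|^2-\frac{|y\nabla z-z\nabla y|^2}{y^2},\qquad
[y]\Big[\frac{z^2}y\Big]=z_\O^2+z_\S^2-\frac{y_\S}{y_\O}z_\O^2-\frac{y_\O}{y_\S}z_\S^2\le[z]^2 .
\end{equation}
This gives
$$
\int_\Omega\frac{e^{k-1}-e^k}{y}\,z^2+\frac h{(U_M+\delta)^2}\int a_\O|y\nabla z-z\nabla y|^2\le h\,\E_\O(z).
$$
The first integrand is nonnegative in $\O$. In $\S$ it is at least $z^2\int_{e^k}^{e^{k-1}}(\beta+\delta)^{-1}$, because $\beta$ is nondecreasing. We let $\delta\to0$, sum over $k$, and apply Jensen's inequality to the second term. We obtain \eqref{Ent} for the scheme, with $W^k=h\sum_{l\le k}v^l$. As $h\to0$ with $kh=t$, $e^k$ converges weakly to $e(t)$ and $W^k$ converges to $W(t)$ in $H^1_\O$. Since $\tau$ is convex, Proposition \ref{PropEnt} follows.

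The function $\theta=a_\O/\kappa$ satisfies $\int\theta\le m_\kappa$ and $1-\theta=(1-1/\kappa)\chi_\S$. For $z\in \mathrm{Lip}_0$, \eqref{Speed} thus reads $\tau_*\int(1-\theta)z^2\le(\kappa-1)T(\O)\int\theta|\nabla z|^2$. This proves Theorem \ref{ThmMain}(i).

Assume now \eqref{Regime}, and let $\O_n\in\U_{m_n}$ with $\chi_{\O_n}\rightharpoonup\theta$. If $m>0$, then $\E_{\O_n}(z)/K_n\to m^{-1}\int\theta|\nabla z|^2$ for $z\in \mathrm{Lip}_0$. If $m=0$, then $\theta=0$ and $\limsup\E_{\O_n}(d)/K_n\le1$. Passing to the limit in \eqref{Speed} gives the lower bound in Theorem \ref{ThmMain}(iii). The function $(\rho,\rho e)\mapsto\rho\,\tau(e)$ is convex and lower semicontinuous, so we can also pass to the limit in \eqref{Ent}. This shows that \eqref{Reach0} and \eqref{Reach1} are necessary.

\bigskip\noindent{\bf Step 2: Reduction to smooth data.}

\medskip
Let $m\in[0,|\Omega|)$. We call $(\vartheta,c)$ a \emph{regular pair} if $\vartheta$ and $c$ are smooth and positive on $\overline\Omega$, $m\vartheta<1$ on $\overline\Omega$, $\int\vartheta<1$, and for some $\mu<1$
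\begin{equation}\label{Hardy}
\int_\Omega Vz^2\le\mu\int_\Omega\vartheta|\nabla z|^2\quad\forall z\in \mathrm{Lip}_0,\qquad\text{where }V=(1-m\vartheta)c .
\end{equation}
Here $\vartheta$ is the normalized density of the conductor, and $c$ is the rate at which the PCM is to be heated. Since $Z$ has zero capacity, $\mathrm{Lip}_0$ is dense in $H^1_{\Gamma_0}=\{z\in H^1(\Omega):z=0\text{ on }\Gamma_0\}$.

Suppose that bounded nonnegative functions $\vartheta,c$ satisfy \eqref{Hardy} with $\mu<1$, $m\vartheta\le1$ and $\int\vartheta<1$. Then they are an a.e.\ limit of regular pairs, in which $c$ can be kept if it is already smooth and positive. Indeed, replacing $\vartheta$ by $\max(\vartheta,\delta)$ preserves \eqref{Hardy}. After that, by Rellich's theorem, the best constant in \eqref{Hardy} is continuous under bounded a.e.\ convergence of the coefficients with $\vartheta\ge\delta$. We use this observation in three cases.

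\smallskip
(a) \emph{If $m=0$, every smooth positive $c$ with $\int cd^2<1$ belongs to a regular pair.}
Let $\mathcal K_l=\{0\le\vartheta\le l,\ \int\vartheta\le1\}$, and let $z$ range over the functions of $H^1_{\Gamma_0}$ with $\int cz^2=1$. The quantity $\int\vartheta|\nabla z|^2$ is linear and weakly-$*$ continuous in $\vartheta$. It is convex along the curves $(sz_1^2+(1-s)z_2^2)^{1/2}$, $0\le s\le1$. Ky Fan's minimax theorem \cite{Fan} therefore gives
$$
\alpha_l:=\max_{\vartheta\in\mathcal K_l}\inf_z\int\vartheta|\nabla z|^2=\inf_z\max_{\vartheta\in\mathcal K_l}\int\vartheta|\nabla z|^2 .
$$
Suppose that $\alpha_l\le1$ for all $l$. Then there are $z_l$ such that the mean of $|\nabla z_l|^2$ on any set of measure at least $1/l$ is at most $1+1/l$. A weak limit $z$ satisfies $|\nabla z|\le1$, hence $|z|\le d$, which contradicts $\int cz^2=1$. So $\alpha_l>1$ for some $l$, and we multiply the maximizer by a constant slightly less than one.

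\smallskip
(b) \emph{If $m>0$, every constant $c\in(0,\lambda(m)/m)$ belongs to a regular pair.}
Choose $\theta$ for which the infimum in \eqref{lambda} exceeds $mc$. We may assume that $\theta$ is not a characteristic function. Indeed, if it is one, it is not constant, so there is a volume preserving diffeomorphism $\Phi$, compactly supported in $\Omega$ and arbitrarily $C^1$ close to the identity, with $\theta\circ\Phi\ne\theta$. Since the inequality to be preserved is affine in $\theta$, we can replace $\theta$ by $(\theta+\theta\circ\Phi)/2$. Now $\theta'=\theta-\delta\theta(1-\theta)$ satisfies $\int\theta'<m$, $\theta'\ge(1-\delta)\theta$ and $1-\theta'\le(1+\delta)(1-\theta)$. We take $\vartheta=\theta'/m$ with $\delta$ small.

\smallskip
(c) \emph{If $(\theta,e)$ satisfies the conditions of Theorem \ref{ThmReach}, then $(\theta,(1-\theta)e)$ is an $L^1$ limit of pairs $(m\vartheta,(1-m\vartheta)\tau^{-1}(ct))$ with $(\vartheta,c)$ regular.}
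We start from $c=\tau(e)/t$ and truncate it. If $m=0$, we decrease it slightly, smooth it, and use (a). If $m>0$, we also set $c=0$ where $\theta>1-\delta$, and we take $\vartheta=(1-\delta^2)\theta/m$. Then \eqref{Hardy} holds with $\mu=(1+\delta)/(1-\delta^2)$, and it suffices to multiply $c$ by $1-2\delta$.

\bigskip\noindent{\bf Step 3: Media and their defect.}

\medskip
From now on a regular pair is fixed, as well as an exponent $2<q<2N/(N-1)$. A \emph{medium} is a pair $(\E,\rho)$. Here $0\le\rho\le1$ is the density of PCM, and $\E$ is a closed quadratic form on a subspace of $L^2$ such that
$$
\|z\|_{L^q}^2\le C\,\E(z),\qquad \E\big((z-s)^+\big)\le\E\big(z,(z-s)^+\big)\quad\text{for }s\ge0 .
$$
Its Green operator $G$ is defined by $\E(Gf,z)=\int fz$, and it preserves order. The medium of a set $\O\in\U_{m_n}$ is $(\E_\O/K_n,\chi_\S)$. Dividing the form by $K_n$ amounts to measuring time in units of $1/K_n$.

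Let $\B$ be the set of functions on $\overline\Omega$ that are bounded by one and $1$-Lipschitz. We define
\begin{equation}\label{Def}
r=\sup_{g\in\B}|G(\rho cg)-g|,\qquad
\dfc(\E,\rho)=\int\rho r+\|G(\rho r)\|_\infty+\sup_{g\in\B}\Big|\int(\rho c-V)g\Big| .
\end{equation}
A small defect means that, seen from the PCM, the conduction operator acts as the multiplication by $c$.

We write $(\E_k,\rho_k)\to(\E,\rho)$ if $\rho_k\rightharpoonup\rho$ weakly-$*$ and the following two conditions hold.
\begin{itemize}
\item[(C1)] If $\E_k(z_k)\le1$ along a subsequence, then a further subsequence converges in $L^q$ to some $z$ with $\E(z)\le1$.
\item[(C2)] Every $z$ in the domain of $\E$ is the $L^2$ limit of a sequence with $\limsup\E_k(z_k)\le\E(z)$.
\end{itemize}

\begin{lemma}\label{LemStab}
Assume that $(\E_k,\rho_k)\to(\E,\rho)$ and that $f_k\rightharpoonup f$ weakly-$*$ in $L^\infty$. Then $G_kf_k\to Gf$ in $L^q$, and
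$$
\limsup\|G_kf_k\|_\infty\le\|Gf\|_\infty,\qquad \limsup\dfc(\E_k,\rho_k)\le\dfc(\E,\rho).
$$
\end{lemma}

\noindent{\bf Proof.} By (C1), the inequality $\|z\|^2_{L^q}\le C\E_k(z)$ holds with $C$ independent of $k$. By (C1) and (C2), the minimizers $z_k=G_kf_k$ of $\E_k(z)-2\int f_kz$ converge to $Gf$ in $L^q$. Testing with $(z_k-s)^+$ gives $\|(z_k-s)^+\|_{L^q}\le C|\{z_k>s\}|^{1-1/q}$. Stampacchia's iteration \cite[Chapter II, Lemma B.1]{KS} then yields
$$
z_k\le s+C\,|\{z_k>s\}|^{1-2/q}\qquad\text{for all }s\ge0 .
$$
If $s>\|Gf\|_\infty$, the last measure tends to zero. The same argument applies to $-z_k$. In particular the operators $G_k$ are uniformly bounded on $L^\infty$. Since $\B$ is compact for the uniform norm, $r_k$ is bounded and converges to $r$ in $L^2$. We conclude by taking $f_k=\rho_kr_k$. \fin

\medskip
We also record that
\begin{equation}\label{Peak}
\dfc(\E,\rho)\le\eps\quad\Longrightarrow\quad G(\rho c)\le1+(1+\|c\|_\infty)\sqrt\eps .
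\end{equation}
Indeed, $b=G(\rho c\chi_{\{r>\sqrt\eps\}})$ is at most $\|c\|_\infty\sqrt\eps$. The source of $G(\rho c)-b$ vanishes wherever this function exceeds $1+\sqrt\eps$. Testing with $(G(\rho c)-b-1-\sqrt\eps)^+$ gives \eqref{Peak}.

\bigskip\noindent{\bf Step 4: A small defect reduces the Stefan problem to an ODE.}

\medskip
Let $E(t,x)=\tau^{-1}(c(x)t)$. It solves $\partial_tE=-c\beta(E)$ with $E(0)=e_0$.

\begin{lemma}\label{LemODE}
Let $\O_n$ be admissible sets whose media satisfy
\begin{equation}\label{Goal}
\dfc(\E_{\O_n}/K_n,\chi_{\S_n})+\gamma_n\|G_n\chi_{\O_n}\|_\infty+\gamma_n|\O_n|\longrightarrow0 .
\end{equation}
Then $\chi_{\O_n}\rightharpoonup m\vartheta$, and $\chi_{\S_n}e_n(t/K_n)\rightharpoonup(1-m\vartheta)E(t)$ for every $t>0$. If $c$ is constant, then $\limsup K_nT(\O_n)\le\tau_*/c$.
\end{lemma}

\noindent{\bf Proof.} We drop the index $n$, use the rescaled time, and denote by $\eps$ a small positive upper bound for the left side of \eqref{Goal}. Constants may depend on a bounded time interval. Set
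$$
\S'=\S\cap\{r\le\sqrt\eps\},\qquad b=G\big(e_0\chi_{\S\setminus\S'}+\gamma U_M\chi_\O\big).
$$
Then $|\S\setminus\S'|\le\sqrt\eps$ and $0\le b\le C\sqrt\eps$.

We compare \eqref{Euler} with the scheme $E^k+hc\beta(E^k)=E^{k-1}$, $E^0=e_0$. By induction, $E^k$ is Lipschitz with constant $khU_M\mathrm{Lip}(c)$, so the functions $\beta(E^k)$ lie in a fixed multiple of $\B$. For either sign, put
$$
Y^k=\pm\big(W^k-G(\chi_\S(e_0-E^k))\big)-b .
$$
Since $\mathcal LW^k=e^0-e^k$, the definitions of $b$ and $\S'$ give
$$
\mathcal LY^k\le\pm(E^k-e^k)\chi_{\S'}\ \text{ in }\Omega,\qquad
Y^k-Y^{k-1}\le\pm h\big(\beta(e^k)-\beta(E^k)\big)+Ch\sqrt\eps\ \text{ in }\S' .
$$
We claim that $Y^k\le Ckh\sqrt\eps$. This is true for $k=0$. If it is true for $k-1$, the second inequality shows that $\pm(E^k-e^k)<0$ at the points of $\S'$ where $Y^k>Ckh\sqrt\eps$. Testing the first inequality with $(Y^k-Ckh\sqrt\eps)^+$ proves the claim. Letting $h\to0$, we obtain
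\begin{equation}\label{Wclose}
\Big|W(t)-\int_0^t\beta(E)\Big|\le C\sqrt\eps\qquad\text{in }\S' .
\end{equation}

For $g\in\B$, the symmetry of $G$ gives $\int(e(0)-e(t))\,G(\chi_\S cg)=\int_\S cg\,W(t)$. By \eqref{Def} and \eqref{Peak}, the left side is $\int_\S(e_0-e(t))g+O(\eps)$. By \eqref{Wclose}, the right side is $\int_\S(e_0-E(t))g+O(\sqrt\eps)$. The last term of the defect shows that $\chi_{\S_n}\rightharpoonup1-m\vartheta$. This proves the weak convergences.

Let now $c$ be constant and $t>\tau_*/c$, so that $\beta(E(t))<\beta(e_*)$. Put $\delta=\eps^{1/4}$ and $\bar v=(W(t)-W(t-\delta))/\delta$. By \eqref{Wclose}, $\bar v\le\beta(E(t))+C\delta$ in $\S'$. Outside $\S'$ we have $\mathcal L(\bar v-b/\delta)\le0$. Testing with $(\bar v-b/\delta-\beta(E(t))-C\delta)^+$, which vanishes in $\S'$, we get $\bar v\le\beta(E(t))+C'\delta$ in all of $\Omega$. By monotonicity in time, $\beta(e(t))\le\bar v$ in $\S$. Hence $e(t)<e_*$ a.e.\ in $\S$ when $\eps$ is small. \fin

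\bigskip\noindent{\bf Step 5: Flow boxes.}

\medskip
By \eqref{Hardy}, the problem
$$
-\dv(\vartheta\nabla\phi)=V\phi+1\ \text{ in }\Omega,\qquad\phi=0\ \text{ on }\Gamma_0,\qquad\partial_n\phi=0\ \text{ on }\Gamma_n
$$
has a unique solution. It is positive in $\Omega$ and smooth in $\overline\Omega\setminus Z$, and $\nabla\phi\ne0$ on $\Gamma_0\setminus Z$ by Hopf's lemma. Let $U\subset\Omega$ be the open set swept by the gradient lines issued from $\Gamma_0\setminus Z$.

We claim that $|\Omega\setminus U|=0$. Since $Z$ has zero capacity, there are smooth functions $\zeta_l$ that vanish near $Z$ and tend to $1$ in $H^1(\Omega)$. The field $\zeta_l\vartheta\nabla\phi$ is smooth on $\overline\Omega$ and tangent to $\Gamma_n$. Its flow maps $\Omega\setminus U$ onto itself for all times, so its divergence has zero integral on this set. Thus
$$
\int_{\Omega\setminus U}\zeta_l\,(V\phi+1)=\int_{\Omega\setminus U}\vartheta\nabla\phi\cdot\nabla\zeta_l\longrightarrow0,
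$$
which proves the claim.

Let $\xi\in\R^{N-1}$ be local coordinates on $\Gamma_0\setminus Z$, and let $X(\xi,s)$ be the point where $\phi=s$ on the line issued from $\xi$. These are smooth coordinates in $U$, with $\partial_sX=\nabla\phi/|\nabla\phi|^2$. Let $j$ be their Jacobian and $F=j\vartheta|\nabla\phi|^2>0$ the flux per unit $d\xi$. The equation of $\phi$ reads $-\partial_sF=j(Vs+1)$. Hence
\begin{equation}\label{Flux}
F(\xi,s)-\int_s^{H}jV\,s'\,ds'\ge F(\xi,H)>0\qquad\text{for }s\le H,
\end{equation}
whenever the line reaches the level $H$. The length $\ell$ of the line from $\Gamma_0$ to $X(\xi,s)$ satisfies $\ell^2\le s\int_0^s|\nabla\phi|^{-2}ds'$. By Fubini's theorem and \eqref{Flux}, $\int_\Omega V\ell^2\le\int_\Omega\vartheta$. In particular $L^2|\{\ell\ge L\}|\to0$ as $L\to\infty$.

A \emph{box} is a set $X(Q\times[0,H])$, where $Q$ is a closed cube. The open set $\{\ell<L\}$ is the region under a graph in the coordinates $(\xi,s)$. We can therefore fill it, up to measure $L^{-3}$, with finitely many disjoint boxes on which $\ell<L$ and whose top faces have intrinsic diameter at most one. Let $D$ be the complement of these boxes in $\Omega$. It is a Lipschitz open set, and $L^2|D|\to0$. Each point of $D$ is joined to $\Gamma_0$, inside $D$, by a path of length at most $L_1=L+\max d+2$. To see this, follow an almost shortest path of $\Omega$ until it meets a box, then go along the top and down the side of that box.

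\smallskip
When $m=0$, the set $D$ will contain PCM and must be heated at a small cost. \emph{Given $\eps>0$, if $L$ is large, there is a conductivity $a_D$ on $D$, bounded above and below by positive constants, such that}
\begin{equation}\label{Drain}
\int_Da_D\le\eps,\qquad 0\le w\le\eps,\quad\text{where }-\dv(a_D\nabla w)=1\text{ in }D .
\end{equation}
Here $w=0$ on $\Gamma_0\cap\partial D$, and the flux vanishes on the rest of $\partial D$.

To prove this, let $\alpha_l(y)=1/l+l(1-1/y)^+$, and solve the convex problem $-\dv(\alpha_l(|\nabla w_l|)\nabla w_l)=1$ with these boundary conditions. We have $\alpha_l(y)y^2\ge l\,y(y-1)^+\ge(y^2-1)/2$. So $w_l$ is bounded in $H^1(D)$, and its limit points have gradients of norm at most one. They are therefore at most $L_1$. Testing with $(w_l-s)^+$ gives $\|(w_l-s)^+\|_{L^q}^2\le C|\{w_l>s\}|$, with $C$ independent of $l$. By Stampacchia's iteration, as in Lemma \ref{LemStab}, $w_l\le2L_1$ for large $l$. Then $a=\alpha_l(|\nabla w_l|)$ satisfies
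$$
\int_Da\le\frac{|D|}l+\int_Da|\nabla w_l|^2=\frac{|D|}l+\int_Dw_l\le3L_1|D| .
$$
The function $a_D=2L_1a/\eps$ satisfies \eqref{Drain} as soon as $6L_1^2|D|\le\eps^2$.

\bigskip\noindent{\bf Step 6: A medium made of insulated cells.}

\medskip
Let $\eps>0$ be small, and let $\delta\in[0,\eps]$ and $a_0,a_1>0$ be given. We fix boxes such that $|D|\le\eps$ and \eqref{Drain} holds. If $m>0$ we set $M=1/m$. If $m=0$, $M\ge2\max\vartheta$ is a large number to be chosen. In both cases $\vartheta/M$ is bounded away from one.

Consider a box $X(Q\times[0,H])$. We cut $(0,H)$ into $p$ equal intervals $I_i=(s_{i-1},s_i)$, and $Q$ into cubes $\xi_0+\eta(0,1)^{N-1}$. In the column above such a cube we use the coordinates $(y,s)$, where $\xi=\xi_0+\eta y$. With all functions evaluated at $\xi=\xi_0$, we set
$$
\nu_i=\int_{I_i}jV\,ds,\qquad F_i=s_{i-1}\nu_i,\qquad
b_i(s)=\frac{\vartheta}{MF}\Big(F-\int_s^HjV s'\,ds'+\sum_{l>i}F_l\Big)\quad(0\le s\le s_i).
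$$
By \eqref{Flux} and a comparison of the sum with the integral,
\begin{equation}\label{bi}
0<b_i\le\vartheta/M\ \text{ on }[0,s_i],\qquad b_i=\vartheta/M+O(1/p)\ \text{ on }I_i .
\end{equation}
In this step $O(\cdot)$ and $C$ may depend on the boxes and on $a_0$, but not on $M$, $p$ or $\xi_0$. The column is the union of the following pieces:
$$
\begin{array}{lll}
\text{bulb }i\ (1\le i\le p):& b_i(s)<y_1<1,& s\in I_i,\\[1mm]
\text{wire }i\ (2\le i\le p):& b_i(s)<y_1<b_{i-1}(s),\quad& 0<s\le s_{i-1},\\[1mm]
\text{spare wire}:& 0<y_1<b_p(s),& 0<s<H .
\end{array}
$$
Wire $i$ joins $\Gamma_0$ to bulb $i$, and their union is an L-shaped Lipschitz domain. The \emph{cells} are these unions, the first bulbs, the spare wires and the components of $D$. Each cell meets $\Gamma_0$ in a set of positive area. By \eqref{bi},
\begin{equation}\label{Budget}
M\,|\text{union of all wires}|\le\int_\Omega\vartheta<1 .
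\end{equation}

Let $\tg=\nabla\phi/|\nabla\phi|$. We define a conductivity $A$ and a density $\rho$ by
$$
\begin{array}{lll}
\text{in the bulbs:}& A=a_0I,&\rho=1-m\delta,\\[1mm]
\text{in the wires:}& A=M\big(\tg\otimes\tg+a_1(I-\tg\otimes\tg)\big),&\rho=1-mM,\\[1mm]
\text{in }D:& A=MI\text{ if }m>0,\quad A=a_DI\text{ if }m=0,\quad&\rho=1-mM .
\end{array}
$$
The form $\E^\circ(z)=\int A\nabla z\cdot\nabla z$ is defined on the functions that are $H^1$ in each cell and vanish on $\Gamma_0$. The cells are thus insulated from each other.

\begin{lemma}\label{LemCell}
If $M$ is large (when $m=0$), then $p$ is large, and then $\eta$ is small, we have $\dfc(\E^\circ,\rho)\le C_0\eps$. The constant $C_0$ depends only on $\Omega$, $m$ and the regular pair.
\end{lemma}

\noindent{\bf Proof.} The Green operator acts separately on each cell. In the coordinates $(y,s)$, a cell of a column does not depend on $\eta$. Its form, divided by $\eta^{N-1}$, controls $\int|\partial_sz|^2+\eta^{-2}|\nabla_yz|^2$. As $\eta\to0$ it converges, in the sense of (C1) and (C2), to the form $\int\sigma(s)|z'(s)|^2ds$ on functions of $s$, where
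$$
\sigma(s)=\frac{j\times(\text{width of the cell in }y_1)}{A^{-1}\partial_sX\cdot\partial_sX}.
$$
Indeed, (C1) follows from $(\partial_sz)^2\le(A\nabla z\cdot\nabla z)(A^{-1}\partial_sX\cdot\partial_sX)$. For (C2) we use $z(s)+\eta\,y\cdot\zeta(s)$, where $\zeta$ is smooth, vanishes near $0$, and is close in $L^2$ to the vector that gives equality in this inequality. The same holds along any convergent sequence of base points $\xi_0$, because the corresponding cells are related by bi-Lipschitz maps that preserve $s$ and tend to the identity. By the proof of Lemma \ref{LemStab}, it is therefore enough to estimate the one-dimensional problems, uniformly in $\xi_0$.

Consider the cell of index $i\ge2$. The wire has width $\vartheta F_i/(MF)$, so $\sigma=F_i$ on it. Its resistance $\int ds/\sigma$ is exactly $s_{i-1}/F_i=1/\nu_i$. The resistance of the bulb is at most $C/p\le C/(p^2\nu_i)$. A source with linear density $f(s)$ produces $z(s)=\int_0^s\sigma^{-1}\int_{s'}^{s_i}f$. For large $p$ it follows that
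\begin{equation}\label{OneD}
\|z\|_\infty\le\frac2{\nu_i}\int_0^{s_i}|f|,\qquad
\Big|z-\frac1{\nu_i}\int_{I_i}f\Big|\le\frac1{\nu_i}\int_0^{s_{i-1}}|f|+\frac C{p^2\nu_i}\int_0^{s_i}|f|\quad\text{on }I_i .
\end{equation}
Put $\mu_0=0$ if $m>0$ and $\mu_0=1/M$ if $m=0$. By \eqref{bi}, the mass of $\rho c$ in the bulb is
$$
(1-m\delta)\int_{I_i}(1-b_i)\,jc\,ds=(1-m\delta)\,\nu_i\,\big(1+O(\mu_0+1/p)\big).
$$
Its mass in the wire is $O(\mu_0\nu_i)$. A function $g\in\B$ oscillates by $O(1/p)$ on the bulb. So, when $\mu_0+1/p$ is small enough, \eqref{OneD} gives $r\le C_0\eps$ in the bulb and $r\le C_0$ in the wire. The mass of $\rho r$ in the cell is then at most $C_0\eps\nu_i$, and \eqref{OneD} gives $G(\rho r)\le2C_0\eps$.

The first bulbs have total volume $O(1/p)$, and $G\rho=O(1/p^2)$ in them. In a spare wire $\sigma\ge F(\xi_0,H)$ by \eqref{Flux}, so $G\rho=O(\mu_0)$ there. The total mass of $\rho$ in the spare wires is also $O(\mu_0)$. Finally $|D|\le\eps$ and $G\rho\le\eps$ in $D$. In these three kinds of cells $r\le1+\|c\|_\infty G\rho$, so they contribute at most $C_0\eps$ to the first two terms of \eqref{Def}. The masses computed above also bound the third term by $C_0\eps$. \fin

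\bigskip\noindent{\bf Step 7: Approximation by admissible sets.}

\medskip
We have to create the insulating walls and to remove the effect of the contact resistance elsewhere. Both are done in thin layers.

\smallskip
\emph{A common estimate.} The boundaries of the cells in $\Omega$ consist of a smooth two-sided hypersurface $\Sigma$ and of edges. The edges, together with $\overline\Sigma\cap\partial\Omega$, form a compact set $Z'$ of finite $\mathcal H^{N-2}$ measure. Hence the bounded functions that vanish near $Z'$ are dense in the domain of $\E^\circ$. We exhaust $\Sigma$ by compact sets $\Sigma_k=\{\psi_k\ge0\}$, where $\psi_k\le1$ is smooth and has $0$ as a regular value. Near a hypersurface, $(\xi,s)$ now denotes normal coordinates, and $\eta$ denotes the half-thickness of a layer.

Each family of forms $\E_{k,\eta}$ below has the following property. Near every point of a layer there is a chart, and $N$ independent directions in it, such that the total resistance of almost every line in these directions is at most $C_k$, uniformly for small $\eta$. The total resistance is the integral of the inverse of the smallest conductivity, plus the resistances of the interfaces crossed.

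For $z$ supported in such a chart, the Cauchy--Schwarz inequality bounds $\sup z^2$ on each line by $C_k$ times the energy on that line. Gagliardo's lemma \cite[Lemma 9.4]{Brezis11} then bounds $\|z\|^2_{L^{2N/(N-1)}}$ by $C_k\E_{k,\eta}(z)$. For general $z$, a partition of unity gives the same bound with an additional term $C_k\|z\|_{L^2}^2$. The Cauchy--Schwarz inequality also bounds the total variation of $z$, and hence its $L^1$ norm, since $z=0$ on $\Gamma_0$. By interpolation,
\begin{equation}\label{Sob}
\|z\|_{BV(\Omega)}^2+\|z\|^2_{L^{2N/(N-1)}(\Omega)}\le C_k\,\E_{k,\eta}(z).
\end{equation}
For fixed $k$, sequences of bounded energy are thus relatively compact in $L^q$ as $\eta\to0$.

\begin{lemma}\label{LemR}
Fix $\kappa>1$ and $R>0$. Consider the partition into cells, or the trivial partition of $\Omega$. Let $\O$ be a smooth open set, compactly contained in the union of the open cells. Let $\E(z)=\int a_\O|\nabla z|^2$ on the functions that are $H^1$ in each cell and vanish on $\Gamma_0$. Then there are smooth sets $\O_k\Subset\Omega$ such that $(\E_{\O_k},\chi_{\S_k})\to(\E,\chi_\S)$, where $\E_{\O_k}$ has contact resistance $R$.
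\end{lemma}

\noindent{\bf Proof.} Roughness lowers the effective contact resistance, as in \cite{DP}. Choose a unit vector $\mathsf e$ whose component $\mathsf e_{\rm tan}$ tangent to $\partial\O$ is nonzero a.e.\ on $\partial\O$. We replace $\partial\O$ by the normal graph $s=\eta\sin(k\,\mathsf e\cdot\xi/\eta)$. Along $\Sigma_k$ we add to the insert the $k$ disjoint thin plates
$$
\big\{(\xi,s):\ (s-l\eta/k)^2<(\eta/4k)^2\,\psi_k(\xi)\big\},\qquad l=0,\dots,k-1 .
$$
For small $\eta$ we obtain a smooth set, which differs from $\O$ by a set of measure at most $C_k\eta$. Let $\E_{k,\eta}$ be its form. Lines close enough to the normal direction cross the graph once. They cross the boundary of each plate at most twice, since its defining function is strictly convex along them for small $\eta$. So \eqref{Sob} holds.

Fix $k$, and let $z_\eta\to z$ with $\E_{k,\eta}(z_\eta)\le1$ as $\eta\to0$. Integrating along normals shows that the two traces of $z_\eta$ on the graph converge in $L^2(\partial\O)$ to those of $z$. The area elements are bounded, and their weak-$*$ limits are at least $\ell_k=\max(1,\frac2\pi k|\mathsf e_{\rm tan}|)$. Discarding the energy in the layers and on the plates, we get
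$$
\E_k^-(z):=\int a_\O|\nabla z|^2+\frac1R\int_{\partial\O}\ell_k[z]^2\le1,
$$
with no condition across $\Sigma$. By compactness, for small $\eta$ the unit ball of $\E_{k,\eta}$ lies within distance $1/k$, in $L^q$, of the unit ball of $\E_k^-$. The latter balls are compact in $L^q$, and they decrease to the unit ball of $\E$. This gives (C1) whenever $\eta=\eta_k$ tends to zero fast enough.

It suffices to check (C2) for a countable dense set of bounded functions $z$ vanishing near $Z'$. For large $k$, such a function vanishes near the part of $\Sigma$ where $\psi_k\le0$. We do not modify $z$ near $\partial\O$. Let $z^\pm$ be the even reflections of its restrictions to the two sides of $\Sigma$. In the layer $\Sigma_k\times(-\eta,\eta)$ we replace $z$ by
\begin{equation}\label{Interp}
\alpha z^++(1-\alpha)z^- ,
\end{equation}
where $\alpha$ goes from $0$ to $1$ by jumps of $1/(2k)$ at the $2k$ faces of the plates. As $\eta\to0$, the upper limit of the energy is at most $\E(z)+C(z)/k$. A diagonal choice of $\eta_k$ concludes the proof. \fin

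\medskip
\emph{The case of fixed parameters.} Let $\kappa$, $m>0$ and $R>0$ be fixed, let $\gamma=0$, and put $K_n=\kappa m$ for all $n$. In Step 6 we take $\delta=0$, $a_0=1/(\kappa m)$ and $a_1=1$. The bulbs then consist of pure PCM, and the wires and $D$ of pure conductor. By \eqref{Budget}, the conductor has volume less than $m$ when $\eps$ is small. We approximate it in measure by smooth sets compactly contained in the union of the open cells. The coefficients converge a.e., so the media converge. We then apply Lemma \ref{LemR}. By Lemmas \ref{LemStab} and \ref{LemCell}, we obtain sets in $\U_m$ with arbitrarily small defect. Thus \eqref{Goal} can be achieved.

\medskip
\emph{The regime \eqref{Regime}.} Here $R_n$ may vanish, so we make the walls out of PCM. We use the following classical result on sequential laminates, see \cite{MT} and \cite[Sections 2.1 and 2.2]{Allaire}. Let $\theta:\Omega\to[0,1]$ be measurable, and let $P$ be a measurable field of nonnegative symmetric matrices of trace one. Then there are sets $\O_l$ with $\chi_{\O_l}\rightharpoonup\theta$ such that $a_{\O_l}I$ $H$-converges to
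\begin{equation}\label{Lam}
A^*=\kappa\,\big(I+(\kappa-1)\theta(I-P)\big)\big(\kappa I-(\kappa-1)\theta P\big)^{-1}.
\end{equation}
Since a.e.\ convergence implies $H$-convergence, the sets can be taken smooth and compactly contained in $\Omega$. For the forms with perfect contact on $H^1_{\Gamma_0}$, $H$-convergence implies (C1) and (C2).

We take $\delta=\eps$ and define $\tilde\vartheta$ and $P$ as follows:
$$
\begin{array}{lll}
\text{in the bulbs:}&\tilde\vartheta=\delta,&P=I/N,\\[1mm]
\text{in the wires and in $D$, if $m>0$:}\quad&\tilde\vartheta=M,&P=I/N,\\[1mm]
\text{in the wires, if $m=0$:}&\tilde\vartheta=\frac M{1-\delta},&P=\delta\,\tg\otimes\tg+\frac{1-\delta}{N-1}(I-\tg\otimes\tg),\\[1mm]
\text{in $D$, if $m=0$:}&\tilde\vartheta=\frac N{N-1}a_D,\quad&P=I/N .
\end{array}
$$
Then $A=\tilde\vartheta(I-P)(I-m\tilde\vartheta P)^{-1}$ and $\rho=1-m\tilde\vartheta$ are the coefficients of Step 6. They correspond to $a_0=\frac{(N-1)\delta}{N-m\delta}$, with $a_1=1$ if $m>0$ and $a_1=\frac1{1-\delta}-\frac1{N-1}$ if $m=0$. By \eqref{Budget} and \eqref{Drain}, $\int\tilde\vartheta<1$ when $\eps$ is small.

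Put $\theta_n=m\tilde\vartheta$ if $m>0$, and $\theta_n=m_n\tilde\vartheta$ if $m=0$. For large $n$ we have $\theta_n\le1$ and $\int\theta_n<m_n$. The matrices \eqref{Lam} satisfy $A_n^*/K_n\to A$ uniformly.

We now set $\theta_n=0$, so that $A_n^*=I$, in the layer $\Sigma_k\times(-\eta,\eta)$ with $\eta=k/K_n$. Consider the form $K_n^{-1}\int A_n^*\nabla z\cdot\nabla z$ on $H^1_{\Gamma_0}$. A line transversal to the layer has resistance $O(k)$, so \eqref{Sob} holds. For fixed $k$ and large $n$, the unit ball of this form therefore lies within distance $1/k$ of that of $\E^\circ$. For (C2) we use \eqref{Interp} with $\alpha$ affine in $s$. As $n\to\infty$, the additional energy is at most $C(z)/(K_n\eta)=C(z)/k$.

Letting $k=k(n)$ tend to infinity slowly, we obtain media with densities $1-\theta_n$ that converge to $(\E^\circ,\rho)$. By Lemmas \ref{LemStab} and \ref{LemCell}, their defects are less than $2C_0\eps$ for large $n$, and
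$$
\gamma_n\|G_n\theta_n\|_\infty\le C\gamma_nm_n\|G_n1\|_\infty\longrightarrow0 .
$$

Finally, for each fixed $n$, we approximate this medium by smooth sets with perfect contact, using \eqref{Lam}. If $R_n>0$, we then apply Lemma \ref{LemR} with the trivial partition. By Lemma \ref{LemStab}, the two estimates above persist up to arbitrarily small errors, and the strict volume constraint persists too. A diagonal argument in $\eps$ gives sets $\O_n\in\U_{m_n}$ that satisfy \eqref{Goal}.

\bigskip\noindent{\bf Step 8: Conclusion.}

\medskip
By Step 7, Lemma \ref{LemODE} applies to every regular pair. This holds in the regime \eqref{Regime}, and also for fixed parameters with $R>0$ and $\gamma=0$. By Step 2(a) and (b), $c$ can be any positive constant less than $1/\int d^2$ if $m=0$, or less than $\lambda(m)/m$ if $m>0$. This proves Theorem \ref{ThmMain}(ii) and the upper bound in (iii). Step 2(c), Lemma \ref{LemODE} and a diagonal argument show that the conditions of Theorem \ref{ThmReach} are sufficient. \fin

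\section{Applications}\label{Sec3}

\subsection{The square heated from below}

Let $\Omega=(0,1)^2$ and $\Gamma_0=(0,1)\times\{0\}$, as in \cite{ADEJM}. Then $\int d^2=1/3$, and $\lambda(m)=\omega^2$ with
$$
\frac{\sin2\omega}{2\omega}=1-2m\quad\text{if }m\le\frac12,\qquad\qquad \omega=\frac{\pi}{4(1-m)}\quad\text{if }m\ge\frac12 ,
$$
where $\omega\le\pi/2$ in the first case. For the values $\kappa=100$ and $m=0.1$ used there, Theorem \ref{ThmMain} gives $T^*\ge0.0287\,\tau_*$ for all $R$ and $\gamma$. It gives $T^*\le0.0313\,\tau_*$ if $R>0$ and $\gamma=0$.

When $R>0$ is fixed and $\kappa$ is large, spherical capsules are far from optimal, wherever they are placed. In any container, let $\O\in\U_m$ be a union of disjoint balls of radii at most $r_0$. We apply \eqref{Speed} to the function equal to $d$ in $\S$ and, in each ball, to the value of $d$ at its centre. Trial fields of this type are used in \cite{LV}. We find
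$$
T(\O)\ge\frac{\tau_*\int_\S d^2}{|\Omega|+Nr_0m/R}.
$$
This bound does not depend on $\kappa$.

\subsection{The quadratic functional}

Consider the model of \cite{ADEJM}, that is $\beta(e)=e$ and $\gamma=1$. Their functional is
$$
J(\O)=\int_0^T\!\!\int_\S|u-U_M|^2\,dx\,dt,
$$
where $T>0$ is now a fixed horizon.

\begin{corollary}
If $m_n\to0$ and $\kappa_nm_n\to\infty$, then for any $R_n\ge0$,
$$
\kappa_nm_n\inf_{\O\in\U_{m_n}}J(\O)\longrightarrow\frac{U_M^2}2\Big(\int_\Omega d\,dx\Big)^2 .
$$
\end{corollary}

\noindent{\bf Proof.} Let $c$ be smooth and positive with $\int cd^2<1$, and let $\O_n$ satisfy \eqref{Goal}. We use \eqref{Def} with $g$ a multiple of $1/c$, and \eqref{Peak}. This gives
$$
K_nJ(\O_n)\le K_n\int_0^\infty\!\!\int_\Omega v^2=\frac{U_M^2}2\int_\Omega G_n1\longrightarrow\frac{U_M^2}2\int_\Omega\frac1c .
$$
The infimum of $\int1/c$ over such functions is $(\int d)^2$.

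For the lower bound, $v$ is nonincreasing in time, so it is a supersolution of the problem with $\gamma=0$. In $\S$, the solution of that problem is $U_Me^{-t\mathcal A}1$. Here $\mathcal A$ is the self-adjoint operator on $L^2(\S)$ whose form is the minimum of $\E_\O$ over all extensions to $\O$. The inequality $(1-e^{-y})/y\ge1/(1+y)$ and the Cauchy--Schwarz inequality give
$$
J(\O)\ge\frac{U_M^2}2\Big\langle\Big(\mathcal A+\frac1{2T}\Big)^{-1}1,1\Big\rangle\ge\frac{U_M^2}2\,\frac{(\int_\S d)^2}{K_n+|\Omega|+\frac1{2T}\int_\Omega d^2},
$$
and the result follows. \fin

\medskip
Here $\int d$ is the Monge cost that governs the stationary compliance \cite{BB}. Criteria at a final time lead to different optima. For instance, by Theorem \ref{ThmReach}, the smallest amount of heat still missing at time $t/K_n$ tends to $U_M\int\min(1,\alpha d^2)$, where $\alpha>0$ is determined by $\int d^2\log^+\frac1{\alpha d^2}=t$.

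\subsection{Peak temperature minimization}

In Bejan's problem \cite{Bejan}, heat is produced at a unit rate in the poor conductor and leaves through a sink. We take the container $\Omega$ and the sink $\Gamma_0$ as fixed. The stationary temperature $w_\O$ solves $\E_\O(w_\O,z)=\int_\S z$ for all $z\in H^1_\O$.

\begin{corollary}
The three statements of Theorem \ref{ThmMain} hold with $T^*$ replaced by $\inf_{\O\in\U_m}\|w_\O\|_\infty$, with $\tau_*$ replaced by $1$, and without the conditions on $\gamma$. In particular, with perfect or imperfect contact,
$$
\inf_{\O\in\U_m}\|w_\O\|_\infty\sim\frac1{\kappa m}\int_\Omega d^2\,dx\qquad\text{as }m\to0\text{ and }\kappa m\to\infty .
$$
\end{corollary}

\noindent{\bf Proof.} Testing with $z^2/(w_\O+\delta)$ and using \eqref{Picone} gives $\int_\S z^2\le\|w_\O\|_\infty\,\E_\O(z)$. This replaces \eqref{Speed} in Step 1. The upper bounds follow from Steps 2 and 7 and from \eqref{Peak}, with $c$ constant. \fin

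\begin{remark}
In the square heated from below, the optimal peak temperature is thus asymptotic to $1/(3\kappa m)$. Consider instead the usual model of graded fins, $-(\kappa\theta(y)w')'=1$ with $\int_0^1\theta=m$, in which there is one temperature at each height. There the Cauchy--Schwarz inequality gives
$$
w(1)=\int_0^1\frac{1-y}{\kappa\theta(y)}\,dy\ge\frac4{9\kappa m}.
$$
Keeping the wires apart, at different temperatures, lowers the peak by one quarter. \fin
\end{remark}

\begin{thebibliography}{99}

\bibitem{Allaire} G. Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.

\bibitem{AMP} G. Allaire, A. M\"unch, F. Periago, Long time behavior of a two-phase optimal design for the heat equation, \emph{SIAM J. Control Optim.} 48 (2010).

\bibitem{ADEJM} M. Azaiez, A. Doubova, S. Ervedoza, F. Jelassi, M. Mint Brahim, Computational shape derivatives in heat conduction: an optimization approach for enhanced thermal performance, arXiv:2403.20181 (2024).

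\bibitem{Bejan} A. Bejan, Constructal-theory network of conducting paths for cooling a heat generating volume, \emph{Int. J. Heat Mass Transfer} 40 (1997).

\bibitem{vdB} M. van den Berg, Spectral bounds for the torsion function, \emph{Integral Equations Operator Theory} 88 (2017).

\bibitem{BB} G. Bouchitt\'e, G. Buttazzo, Characterization of optimal shapes and masses through Monge--Kantorovich equation, \emph{J. Eur. Math. Soc.} 3 (2001).

\bibitem{Brezis73} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{Brezis11} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{CR} G. Claret, A. Rozanova-Pierrat, Existence of optimal shapes for heat diffusions across irregular interfaces, arXiv:2312.01705 (2023).

\bibitem{CL} S. Cox, R. Lipton, Extremal eigenvalue problems for two-phase conductors, \emph{Arch. Rational Mech. Anal.} 136 (1996).

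\bibitem{DB} N. Dan, A. Bejan, Constructal tree networks for the time-dependent discharge of a finite-size volume to one point, \emph{J. Appl. Phys.} 84 (1998).

\bibitem{DP} P. Donato, A. Piatnitski, On the effective interfacial resistance through rough surfaces, \emph{Commun. Pure Appl. Anal.} 9 (2010).

\bibitem{DV} M. D. Donsker, S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, \emph{Proc. Natl. Acad. Sci. USA} 72 (1975).

\bibitem{Duvaut} G. Duvaut, R\'esolution d'un probl\`eme de Stefan (fusion d'un bloc de glace \`a z\'ero degr\'e), \emph{C. R. Acad. Sci. Paris} 276 (1973).

\bibitem{EJ} K.-H. Erhard, F. M. Johannes, Power/ground networks in VLSI: are general graphs better than trees?, \emph{Integration} 14 (1992).

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Natl. Acad. Sci. USA} 39 (1953).

\bibitem{HLP} A. Henrot, I. Lucardesi, G. Philippin, On two functionals involving the maximum of the torsion function, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).

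\bibitem{KS} D. Kinderlehrer, G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.

\bibitem{LV} R. Lipton, B. Vernescu, Composites with imperfect interface, \emph{Proc. R. Soc. Lond. A} 452 (1996).

\bibitem{MPP} A. M\"unch, P. Pedregal, F. Periago, Relaxation of an optimal design problem for the heat equation, \emph{J. Math. Pures Appl.} 89 (2008).

\bibitem{MT} F. Murat, L. Tartar, Calcul des variations et homog\'en\'eisation, in \emph{Les m\'ethodes de l'homog\'en\'eisation: th\'eorie et applications en physique}, Eyrolles, 1985.

\bibitem{Pizz} A. Pizzolato, A. Sharma, K. Maute, A. Sciacovelli, V. Verda, Topology optimization for heat transfer enhancement in latent heat thermal energy storage, \emph{Int. J. Heat Mass Transfer} 113 (2017).

\bibitem{YWS} S. Yan, F. Wang, O. Sigmund, On the non-optimality of tree structures for heat conduction, \emph{Int. J. Heat Mass Transfer} 122 (2018).

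\end{thebibliography}
\end{document}
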